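\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\F}{\mathcal F}
\newcommand{\Sset}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{\bfseries Near-Optimal Region Identification in Continuous Simulation
Optimization: A Short Proof of the Minimax Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
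\maketitle

\noindent\textbf{Abstract.}
A simulation study may have to report all designs that perform within a tolerance
of the best one, for every tolerance up to $T$ and with error at most $\eta$.
Zheng, Wang, Wang and Ng (2026) proved that this takes
$\eta^{-(2+d/\nu)}\min\{1,KT^{d/\alpha}\}$ noisy evaluations, up to logarithmic
factors, for a response of Mat\'ern smoothness $\nu$ in dimension $d$ whose
near-optimal sets have covering parameters $K$ and $\alpha>\nu$. We give short,
self-contained proofs of both halves of this result, under the original
hypotheses. The lower bound compares a baseline with a copy of it that is lowered
in one small cube. Lowering preserves the optimizer and the covering condition
automatically. The upper bound bisects cubes and interpolates sample means, and it
uses neither Gaussian process regression nor information gain. The same argument
reduces the exponent of the logarithm in the upper bound from $3+3d/(2\nu)$ to one.

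\section{Introduction}\label{sec:intro}

Users of stochastic simulation often want more than the best design. Let $f(x)$ be
the expected performance of a design $x$ in a compact set $\X\subset\R^d$,
observable only through noisy evaluations. An inventory planner, for example, may
accept any ordering policy whose fill rate is within $\tau$ of the best, and then
choose among such policies on grounds that the simulator does not model. What the
planner needs is the region
\[
 \Sset_\tau=\{x\in\X:f^\star-f(x)<\tau\},\qquad f^\star=\max_\X f .
\]
If $\tau$ will be settled only after the study, all regions with $\tau\le T$ must
be identified at once.

\citet{zheng} formulated this problem and found its minimax complexity. Their
Theorem~3.1 is a lower bound that persists when the optimizer is known, and their
Corollary~5.1 matches it up to logarithmic factors. The lower bound raises a
power-law baseline by small bumps, which must be confined to a shell so that they
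neither move the optimum nor enlarge the near-optimal sets too much. The upper
bound analyzes a Gaussian process procedure, SASORI, and relies on a
radius-dependent information-gain estimate of \citet{iwazaki}. We know of no other
proof. This leaves two questions:
\begin{itemize}
\item[Q1:] \emph{Can the hard instances be chosen so that their membership in the
function class is evident?}
\item[Q2:] \emph{Can the matching upper bound be proved from sample means alone?}
\end{itemize}
We answer both affirmatively.
\begin{enumerate}
\item \textbf{Lower bound by monotonicity (Q1).} Lowering a function away from its
maximizer can only shrink its near-optimal sets. The covering condition therefore
has to be checked for the baseline only. We take the baseline to be an average of
dilates of the same bump that we subtract, so one scaling inequality bounds every
norm in the proof (Theorem~\ref{thm:lower}).
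\item \textbf{Upper bound by counting cubes (Q2).} On each active dyadic cube we
interpolate a bounded number of sample means. One bound on the number of active
cubes holds in every phase, so the total cost is a geometric series
(Theorem~\ref{thm:upper}). The argument covers every $\nu>0$ and every compact
domain, and the procedure is not told $K$ or $\alpha$.
\item \textbf{A single logarithm.} The resulting upper bound contains
$\log(2/(\eta\delta))$ to the first power, where $\delta$ is the error probability.
For $\delta\le\eta$ the two bounds agree up to constants
(Corollary~\ref{cor:match}).
\end{enumerate}

The individual tools are not new. Bump constructions for Mat\'ern classes appear in
\citet{bull} and \citet{scarlett}, and downward bumps were used for robust
optimization by \citet{bogunovic}. Our testing step is the change of measure of
\citet{kaufmann}, applied to kernel bandits by \citet{cai} and also used by
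\citet{zheng}. The idea of a peak of order $\alpha$ flattened by the factor
$K^{-\alpha/d}$ is taken from \citet{zheng}, and our baseline has finite norm for
the same reason that their dyadic series converges.

Our procedure is a noisy version of the bisect-and-approximate scheme of
\citet{bachoc}, with the known level replaced by an estimated one. Related methods
for noisy optimization are those of \citet{bubeck}, \citet{minsker} and
\citet{wang}. Local polynomials are applied to Mat\'ern bandits by \citet{shekhar}
and \citet{dorn}. The nodes we use are Fekete points, known in the bandit literature
as a barycentric spanner \citep{awerbuch}, and our Fourier bound on the interpolation
error follows \citet{wu}. For exact evaluations, \citet[Appendix~G]{liu} already
combines dyadic elimination with stable interpolation on irregular sets. Our
contribution is to show that these tools give the whole theorem directly.

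Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:lower} states the
lower bound. Section~\ref{sec:alg} describes the procedure,
Section~\ref{sec:upper} states its guarantee, and Section~\ref{sec:concl} compares
the old and new arguments. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Simulation Model and Valid Procedures}

We use the definitions of \citet{zheng}. A procedure, possibly randomized, chooses
$x_t\in\X$ from the past and observes $y_t=f(x_t)+\xi_t$. Write
$\Delta(x)=f^\star-f(x)$ for the gap and
$\Sset_{u+}(f)=\{x\in\X:\Delta(x)\le u\}$. Let $\Hk$ be the reproducing kernel
Hilbert space on $\X$ of a normalized Mat\'ern kernel $k$ with smoothness $\nu>0$.
For fixed $B,c_\rho,u_0,\alpha>0$ and an integer $K\ge1$, the class $\F_K$ consists
of the functions with $\|f\|_{\Hk}\le B$ such that
\begin{equation}\label{eq:cover}
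 \Sset_{u+}(f)\text{ is covered by $K$ closed Euclidean balls of radius }
 c_\rho u^{1/\alpha},\qquad 0<u\le u_0 .
\end{equation}
A procedure is \emph{$(\eta,T,\delta)$-valid} on a class if, for each $f$ in the
class, with probability at least $1-\delta$ its output sets satisfy
\begin{equation}\label{eq:valid}
 I_\tau\subseteq\Sset_\tau\subseteq O_\tau,\qquad
 O_\tau\setminus I_\tau\subseteq\{x:|\Delta(x)-\tau|\le\eta\}
 \qquad\text{for all }0\le\tau\le T .
\end{equation}
Membership of a fixed point in a fixed output set is assumed measurable. The least
deterministic budget of a valid procedure on $\F_K$ is denoted by
$n_{\rm all}(\eta,T,\delta;\F_K)$.

We write $\|x\|$ for the Euclidean norm and $|x|$ for the maximum norm. Translating
and dilating $\X$ changes only $c_\rho$ and the length scale of $k$, so we assume
$\X\subseteq[-1,1]^d$. Constants $c,C>0$ may change from line to line. They depend
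on the fixed model and class parameters, but never on $K,T,\eta,\delta$.

\subsection{Fourier Description of Smoothness}

We need two textbook facts about the kernel. First,
\begin{equation}\label{eq:spectral}
 k(x,z)=\int_{\R^d}e^{\ii\omega^\top(x-z)}\,\widehat k(\omega)\,d\omega,
 \qquad \widehat k(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2}
\end{equation}
\citep[Section~4.2]{rasmussen}. Second, call $a$ an \emph{amplitude} of a real
function $f$ if $f(x)=\int e^{\ii\omega^\top x}a(\omega)\,d\omega$ for all
$x\in\X$. Then
\begin{equation}\label{eq:norm}
 \|f\|_{\Hk}=\inf\{\|a\|_*:a\text{ is an amplitude of }f\},\qquad
 \|a\|_*^2=\int_{\R^d}\frac{|a(\omega)|^2}{\widehat k(\omega)}\,d\omega,
\end{equation}
and $f\in\Hk$ exactly when the infimum is finite. This is Theorem~10.12 of
\citet{wendland} combined with the restriction theorem of \citet{aronszajn}. It
requires no regularity of $\X$.

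\section{The Cost of Region Learning with a Known Optimizer}\label{sec:lower}

The following is Theorem~3.1 of \citet{zheng}, with the condition $\eta\le T/128$
relaxed to $\eta\le T/4$. Here $\kl(p,q)$ is the relative entropy between Bernoulli
laws with means $p$ and $q$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\X$ be compact with nonempty interior, let $\alpha>\nu$, and let the noise be
independent $N(0,\sigma^2)$. There are constants $K_{\rm reg}\in\mathbb N$,
$T_{\rm reg}\in(0,1]$ and $c>0$ such that, for all $K\ge K_{\rm reg}$,
$0<T\le T_{\rm reg}$, $0<\eta\le T/4$ and $0<\delta\le1/10$,
\begin{equation}\label{eq:lower}
 n_{\rm all}(\eta,T,\delta;\F_K)\ge
 c\,\sigma^2\kl(\delta,1-\delta)\,\eta^{-2-d/\nu}\min\{1,KT^{d/\alpha}\}.
\end{equation}
The same bound holds on the subclass whose members have a fixed point $x^\star$ as
unique maximizer and satisfy $f(x^\star)=0$, even if the procedure is told
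$(x^\star,0)$.
\end{theorem}

The bound is a count of cubes. A response can be lowered by $2\eta$ inside a cube of
side about $\eta^{1/\nu}$ at a bounded cost in norm, and ruling this out takes about
$\eta^{-2}$ evaluations in that cube. The designs with gap below $T$ can fill a
volume of order $\min\{1,KT^{d/\alpha}\}$, and every cube in this volume must be
examined.

\section{Bisection with Replicated Interpolation}\label{sec:alg}

The procedure examines the cubes that may contain such designs, at successively
finer scales. The \emph{level-$j$ cubes} are the $2^{jd}$ closed cubes of side
$2^{1-j}$ obtained by bisecting $[-1,1]^d$ $j$ times in every coordinate. For a cube
$Q$, put $\X_Q=Q\cap\X$. Since $\X_Q$ can have any shape, the interpolation nodes
are adapted to it. Let $D=\binom{d+\lfloor\nu\rfloor}{d}$.

\begin{lemma}\label{lem:interp}
There is a constant $C_0>0$, depending only on $d$ and $k$, with the following
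property. For every closed cube $Q$ of side $2h$ that meets $\X$, there are at most
$D$ nodes $z_l\in\X_Q$ and polynomials $L_l$ such that, for all $x\in\X_Q$ and
$f\in\Hk$,
\[
 |L_l(x)|\le1,\qquad
 \Bigl|f(x)-\sum_l L_l(x)f(z_l)\Bigr|\le C_0\|f\|_{\Hk}h^\nu .
\]
\end{lemma}

Fix these nodes and polynomials for every cube before sampling, and set
\begin{equation}\label{eq:param}
 \eps_j=2C_0B\,2^{-j\nu},\qquad
 J=\min\{j\ge0:4\eps_j\le\eta\},\qquad
 n_j=\Bigl\lceil\frac{8\sigma^2D^2}{\eps_j^2}\log\frac{4D2^{Jd}}{\delta}\Bigr\rceil .
\end{equation}

\medskip\noindent
\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1.} Start with the active family $\A_0=\{[-1,1]^d\}$. For
$j=0,\dots,J$:
\begin{enumerate}
\item For each $Q\in\A_j$, evaluate each of its nodes $z_l$ afresh $n_j$ times in a
row. With $\bar y_l$ the sample means, set $p_Q=\sum_l\bar y_lL_l$.
\item Set $\widehat f^\star_j=\max_{Q\in\A_j}\max_{\X_Q}p_Q$ and
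$\widehat\Delta_Q=\widehat f^\star_j-p_Q$.
\item If $j<J$, \emph{keep} the cubes $Q\in\A_j$ with
$\min_{\X_Q}\widehat\Delta_Q\le T+2\eps_j$. Let $\A_{j+1}$ consist of their
level-$(j+1)$ subcubes that meet $\X$.
\end{enumerate}
Return a point $\widehat x$ attaining $\widehat f^\star_J$ and, for $0\le\tau\le T$,
\[
 I_\tau=\bigcup_{Q\in\A_J}\{x\in\X_Q:\widehat\Delta_Q(x)<\tau-\tfrac\eta2\},\qquad
 O_\tau=\bigcup_{Q\in\A_J}\{x\in\X_Q:\widehat\Delta_Q(x)<\tau+\tfrac\eta2\}.
\]
\hrule
\end{minipage}\medskip

A cube attaining $\widehat f^\star_j$ is always kept, so no active family is empty.
Each decision compares continuous functions of finitely many sample means and is
therefore measurable. Ties for $\widehat x$ are broken lexicographically. The
parameters $K,\alpha,c_\rho,u_0$ are not used.

\section{Theoretical Guarantees}\label{sec:upper}

\subsection{Assumption on the Noise}

As in \citet{zheng}, the upper bound allows dependent, non-Gaussian noise.

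\begin{assumption}\label{as:noise}
For a known $\sigma>0$ and all $s\in\R$, the conditional expectation of $e^{s\xi_t}$
given the past and $x_t$ is at most $e^{s^2\sigma^2/2}$.
\end{assumption}

\subsection{Evaluation Complexity}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\X$ be nonempty and compact, let $\alpha\ge\nu$, and let
Assumption~\ref{as:noise} hold. Let $K\ge1$, $T\ge0$, $0<\eta\le1$, $0<\delta<1$ and
$f\in\F_K$. With probability at least $1-\delta$, the output of Algorithm~1
satisfies \eqref{eq:valid} and $\Delta(\widehat x)\le\eta/2$, and the number of
evaluations is at most
\begin{equation}\label{eq:upper}
 C\,\eta^{-2-d/\nu}\min\{1,K(T+\eta)^{d/\alpha}\}\log\frac{2}{\eta\delta}.
\end{equation}
\end{theorem}

Cutting the run off at this count gives a deterministic budget and completes the
minimax result.

\begin{corollary}\label{cor:match}
Under the hypotheses of Theorem~\ref{thm:lower} and throughout its parameter range,
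\[
 c\log\frac1\delta\ \le\
 \frac{n_{\rm all}(\eta,T,\delta;\F_K)}{\eta^{-2-d/\nu}\min\{1,KT^{d/\alpha}\}}
 \ \le\ C\log\frac{2}{\eta\delta}.
\]
\end{corollary}

The right-hand inequality implies Corollary~5.1 of \citet{zheng}, in which the
logarithm is raised to the power $3+3d/(2\nu)$.

\section{Conclusions and Discussion}\label{sec:concl}

Both halves of the minimax theorem come from counting cubes of side $\eta^{1/\nu}$
among the near-optimal designs, and each half needs one short Fourier estimate. The
table shows what replaces each part of the original argument. The scaling of a bump
and the testing inequality are common to both proofs.

\begin{center}\small
\begin{tabular}{@{}p{.17\linewidth}p{.42\linewidth}p{.33\linewidth}@{}}
\toprule
Step & \citet{zheng} & This paper\\
\midrule
Baseline & Sobolev regularity of $\|x\|^\alpha$ by cutoffs and dyadic decomposition
(Lemma~B.1) & One integral of the bump bound\\[3pt]
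Alternatives & Packing of a shell, two-sided gap comparison, covering with slack &
A grid and the inequality $f\le g$\\[3pt]
Confidence & Kernel ridge bounds on a net, extended by continuity (Lemma~5.1) &
Union bound over sample means\\[3pt]
Cost of a phase & Information gain, treated separately for $\nu\le1/2$ and
$\nu>1/2$, then an implicit inequality (Lemmas~B.2, B.3) &
Lemma~\ref{lem:interp} and a count of cubes\\[3pt]
Total budget & Several geometric sums, then solving for a horizon that enters the
confidence parameters & One geometric sum, no horizon\\
\bottomrule
\end{tabular}
\end{center}

Our subject is the minimax complexity $n_{\rm all}$. We do not reprove the results
of \citet{zheng} on SASORI itself, on cumulative regret, or on a single prespecified
tolerance. Like them, we count evaluations and not computation, and we make no claim
about practical performance. Whether the factor $\log(1/\eta)$ in
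Corollary~\ref{cor:match} can be removed at fixed $\delta$ is not settled here.

\appendix
\numberwithin{equation}{section}

\section*{Appendices}
Appendix~\ref{app:main} proves the two theorems and the corollary.
Appendix~\ref{app:lemmas} proves the two Fourier estimates on which they rest.

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a smooth $\psi:\R^d\to[0,1]$ with $\psi(x)=1$ for $|x|\le1$ and $\psi(x)=0$ for
$|x|\ge2$. Write $\psi(x)=\int e^{\ii\omega^\top x}\widehat\psi(\omega)\,d\omega$.
Then $\psi((\cdot-z)/h)$ has the amplitude
$a_{z,h}(\omega)=e^{-\ii\omega^\top z}h^d\widehat\psi(h\omega)$.

\begin{lemma}\label{lem:bump}
There is a constant $C_\psi$ such that $\|a_{z,h}\|_*\le C_\psi h^{-\nu}$ for all
$z\in\R^d$ and $0<h\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose coordinates so that $[-r_0,r_0]^d\subseteq\X\subseteq[-1,1]^d$ for some
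$r_0>0$, and put $x^\star=0$.

\emph{The baseline.} For $x\in\X$ define
\[
 G(x)=\int_0^1\{1-\psi(x/t)\}\,\alpha t^{\alpha-1}\,dt .
\]
The term in braces lies in $[0,1]$, equals $1$ for $t\le|x|/2$, and vanishes for
$t\ge|x|$. Also $\psi=1$ on $\X$, so $G$ has the amplitude
$\int_0^1(a_{0,1}-a_{0,t})\alpha t^{\alpha-1}dt$. With Minkowski's inequality,
Lemma~\ref{lem:bump} and $\alpha>\nu$, these two observations give
\begin{equation}\label{eq:G}
 (|x|/2)^\alpha\le G(x)\le|x|^\alpha,\qquad
 \|G\|_{\Hk}\le2C_\psi\int_0^1\alpha t^{\alpha-\nu-1}dt<\infty .
\end{equation}
Set
\[
 q=\lfloor K^{1/d}\rfloor,\qquad
 \mu=\Bigl(\frac{2\sqrt d}{c_\rho q}\Bigr)^{\alpha},\qquad g=-\mu G .
\]
Since $\mu\to0$ as $K\to\infty$, there is a fixed $K_{\rm reg}$ such that
$\|g\|_{\Hk}\le B/2$ for $K\ge K_{\rm reg}$. By \eqref{eq:G}, $g$ has the unique
maximizer $0$ with $g(0)=0$, and $\Sset_{u+}(g)$ lies in the cube
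$\{|x|\le q\,c_\rho u^{1/\alpha}/\sqrt d\}$. Cut this cube into $q^d\le K$ equal
subcubes. Each fits in a closed ball of radius $c_\rho u^{1/\alpha}$, so $g\in\F_K$.

\emph{The alternative.} Set
\[
 R=\min\Bigl\{r_0,\Bigl(\frac{T}{2\mu}\Bigr)^{1/\alpha}\Bigr\}
 \ge c\min\{1,K^{1/d}T^{1/\alpha}\},\qquad
 h=\Bigl(\frac{4C_\psi\eta}{B}\Bigr)^{1/\nu}.
\]
For $\eta\le T\le1$ we have $h/R\le CT^{1/\nu-1/\alpha}$. Hence $4h\le R\le1$ once
$T$ is at most a fixed $T_{\rm reg}\le1$. The cube $(0,R)^d$ then contains
$M=\lfloor R/(4h)\rfloor^d\ge(R/(8h))^d$ disjoint open cubes of side $4h$.

Consider a valid procedure with budget $n$. When the response is $g$, one of these
cubes receives at most $n/M$ evaluations in expectation. Let $z$ be its center, and
put
\[
 f=g-2\eta\,\psi((\cdot-z)/h).
\]
Then $f=g$ outside that cube, and $\|f\|_{\Hk}\le B/2+2\eta C_\psi h^{-\nu}=B$.
Because $f\le g$ and $f(0)=g(0)=0$, the origin is the unique maximizer of $f$, and
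$\Sset_{u+}(f)\subseteq\Sset_{u+}(g)$ for every $u$. Thus $f\in\F_K$.

\emph{The test.} Let $\tau=-f(z)$, so that $0<\tau\le\mu R^\alpha+2\eta\le T$. Under
$f$ the gap at $z$ is $\tau$, so $z\notin\Sset_\tau$ and \eqref{eq:valid} forces
$z\notin I_\tau$. Under $g$ the gap is $\tau-2\eta$, so \eqref{eq:valid} forces
$z\in O_\tau$ and $z\notin O_\tau\setminus I_\tau$, that is, $z\in I_\tau$. The laws
$P_g$ and $P_f$ of the run therefore satisfy $P_g(z\in I_\tau)\ge1-\delta$ and
$P_f(z\in I_\tau)\le\delta$.

The decision rules are the same under both laws, so the log-likelihood ratio is
$\sum_t\{(y_t-f(x_t))^2-(y_t-g(x_t))^2\}/(2\sigma^2)$. Taking its mean under $P_g$
and using the data-processing inequality, we obtain
\[
 \kl(\delta,1-\delta)=\kl(1-\delta,\delta)\le\KL(P_g,P_f)
 =\frac1{2\sigma^2}\,\E_g\sum_{t=1}^n\{g(x_t)-f(x_t)\}^2
 \le\frac{2\eta^2}{\sigma^2}\cdot\frac nM .
\]
Since $M\ge c\,\eta^{-d/\nu}\min\{1,KT^{d/\alpha}\}$, this is \eqref{eq:lower}.
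Validity was used only for $g$ and $f$. They share the unique maximizer $0$ and the
optimal value $0$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{The confidence event.} Fix a level-$j$ cube and one of its nodes $z_l$.
Whether and when its block of $n_j$ evaluations starts is determined by the earlier
history. Given that history, Assumption~\ref{as:noise} and the Chernoff bound show
that $|\bar y_l-f(z_l)|>\eps_j/(2D)$ has probability at most
\[
 2\exp\Bigl(-\frac{n_j\eps_j^2}{8\sigma^2D^2}\Bigr)\le\frac{\delta}{2D2^{Jd}} .
\]
Levels $0,\dots,J$ contain at most $2D2^{Jd}$ pairs of a cube and a node. So with
probability at least $1-\delta$ no such deviation occurs, and we work on this event.
By Lemma~\ref{lem:interp} with $h=2^{-j}$, interpolation and noise each contribute
an error of at most $\eps_j/2$. Hence
\begin{equation}\label{eq:fit}
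 |p_Q-f|\le\eps_j\quad\text{on }\X_Q,\qquad Q\in\A_j,\quad 0\le j\le J .
\end{equation}

\emph{Validity.} We show by induction that $\A_j$ covers $\Sset_{T+}(f)$. This is
clear for $j=0$. If it holds for $j$, some active cube contains a maximizer of $f$.
Then \eqref{eq:fit} gives $|\widehat f^\star_j-f^\star|\le\eps_j$, and so
\begin{equation}\label{eq:gap}
 |\widehat\Delta_Q-\Delta|\le2\eps_j\quad\text{on }\X_Q,\qquad Q\in\A_j .
\end{equation}
Every active cube that meets $\Sset_{T+}(f)$ is therefore kept, which completes the
induction.

At level $J$ the error in \eqref{eq:gap} is at most $\eta/2$. This gives
$\Delta(\widehat x)\le\eta/2$ and $I_\tau\subseteq\Sset_\tau\subseteq O_\tau$ for
all $\tau\le T$. A point $x\in O_\tau\setminus I_\tau$ lies in some $Q\in\A_J$ with
$|\widehat\Delta_Q(x)-\tau|\le\eta/2$, so $|\Delta(x)-\tau|\le\eta$. This proves
\eqref{eq:valid}.

\emph{The count.} Replace $c_\rho$ by
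$\bar c=\max\{c_\rho,\sqrt d\,u_0^{-1/\alpha}\}$. Then \eqref{eq:cover} holds for
every $u>0$, because one ball of radius $\sqrt d$ covers $\X$. By \eqref{eq:gap}, a
cube kept at level $j$ meets $\Sset_{u+}(f)$ with
\[
 u=T+4\eps_j\le2^{(J-j)\nu}(T+\eta)\le2^{(J-j)\alpha}(T+\eta).
\]
It thus meets one of $K$ balls of radius $\bar c\,2^{J-j}(T+\eta)^{1/\alpha}$. Each
such ball meets at most $\{2+\bar c\,2^J(T+\eta)^{1/\alpha}\}^d$ level-$j$ cubes, a
bound that does not depend on $j$. Moreover, there are at most $2^{Jd}$ cubes at any
level. Since $\eta\le1$ and $\alpha\ge\nu$, we have $2^J\le C\eta^{-1/\nu}$ and
$\eta^{-1/\nu}(T+\eta)^{1/\alpha}\ge1$. A kept cube has $2^d$ subcubes and $\A_0$
has one element, so
\[
 \#\A_j\le C\eta^{-d/\nu}\min\{1,K(T+\eta)^{d/\alpha}\},\qquad 0\le j\le J .
\]
The number of evaluations is at most $D\sum_jn_j\,\#\A_j$, and \eqref{eq:param}
gives
\[
 \sum_{j=0}^Jn_j\le C\log\frac2{\eta\delta}\,\sum_{j=0}^J2^{2j\nu}
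 \le C\eta^{-2}\log\frac2{\eta\delta}.
\]
The last two displays prove \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:match}}

\begin{proof}
The left-hand inequality is Theorem~\ref{thm:lower}, since
$\kl(\delta,1-\delta)=(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta$
for $\delta\le1/10$. For the right-hand inequality, stop Algorithm~1 with an
arbitrary output if it is about to exceed the count \eqref{eq:upper}. This does not
happen on the event of Theorem~\ref{thm:upper}, so the stopped procedure is valid
and has a deterministic budget. Finally, $T+\eta\le2T$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:interp}}

\begin{proof}
Let $m=\lfloor\nu\rfloor+1$. Let $v=(v_1,\dots,v_r)^\top$ be a basis of the
restrictions to $\X_Q$ of the real polynomials of degree less than $m$, so that
$r\le D$. By linear independence, the vectors $v(x)$ with $x\in\X_Q$ span $\R^r$.
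By compactness we can choose $z_1,\dots,z_r\in\X_Q$ maximizing
$|\det(v(z_1),\dots,v(z_r))|$, and this maximum is positive. Cramer's rule gives
$v(x)=\sum_lL_l(x)v(z_l)$, where $L_l(x)$ is the determinant with $z_l$ replaced by
$x$, divided by the original determinant. Thus $L_l$ is a polynomial, and
$|L_l|\le1$ on $\X_Q$ by maximality.

Fix $x\in\X_Q$ and define $\Lambda\varphi=\varphi(x)-\sum_lL_l(x)\varphi(z_l)$. This
functional vanishes on polynomials of degree less than $m$, and
$|\Lambda\varphi|\le(1+D)\sup_{\X_Q}|\varphi|$. The function
$e_\omega(y)=e^{\ii\omega^\top y}$ has modulus one. On $Q$ it differs by at most
$(\sqrt d\,h\|\omega\|)^m$ from its Taylor polynomial of degree $m-1$ at the center
of $Q$. Hence
\[
 |\Lambda e_\omega|\le C\min\{1,(h\|\omega\|)^m\}.
\]
For any amplitude $a$ of $f$ we have
$\Lambda f=\int a(\omega)\Lambda e_\omega\,d\omega$. By the Cauchy--Schwarz
inequality and \eqref{eq:spectral},
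\[
 |\Lambda f|^2\le\|a\|_*^2\int|\Lambda e_\omega|^2\,\widehat k(\omega)\,d\omega
 \le C\|a\|_*^2\int\frac{\min\{1,(h\|\omega\|)^{2m}\}}{\|\omega\|^{2\nu+d}}\,d\omega .
\]
The last integral converges because $0<\nu<m$, and by scaling it is a constant times
$h^{2\nu}$. Taking the infimum over $a$ in \eqref{eq:norm} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bump}}

\begin{proof}
By \eqref{eq:spectral}, the substitution $\omega\mapsto\omega/h$, and $h\le1$,
\[
 \|a_{z,h}\|_*^2
 \le Ch^d\int|\widehat\psi(\omega)|^2\bigl(1+\|\omega\|^2/h^2\bigr)^{\nu+d/2}d\omega
 \le Ch^{-2\nu}\int|\widehat\psi(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega .
\]
The last integral is finite because $\widehat\psi$ is a Schwartz function.
\end{proof}

\end{document}
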